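\documentclass[3p,twocolumn]{elsarticle}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{enumerate}
\usepackage{thmtools}
\usepackage{thm-restate}

\declaretheorem[name=Theorem]{mainthm}
\newtheorem{lemma}{Lemma}

\newcommand{\Znon}{\hat{z}}
\newcommand{\op}{\langle}
\newcommand{\cl}{\rangle}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\begin{frontmatter}
\title{Hardness of Choosing the Order and the Dictionary for LZ77-type Parsings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy LZ77 parsing is optimal for a fixed input, but its size depends on two choices made before the parsing starts: the order in which the files of a collection are concatenated, and the dictionary placed in front of the data. We study how well these choices can be made in polynomial time for the four standard variants of LZ77 with an unbounded window (with or without overlaps, with pairs or triples). We prove the following, already for the binary alphabet:\\
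\indent $\bullet$ for some $\varepsilon > 0$, it is NP-hard to approximate the best order of files of total length $n$ within the factor $\varepsilon\log n$; this is tight, since every order is an $O(\log n)$-approximation when each file is charged one extra phrase;\\
\indent $\bullet$ assuming the Unique Games Conjecture, it is NP-hard to approximate within any constant factor the best dictionary (whose own phrases are counted) or the smallest collage system.\\
The lower bounds for orders and dictionaries also hold when the output is measured in bits under logarithmic variable-length codes.
\end{abstract}
\begin{keyword}
LZ77 \sep lossless data compression \sep file ordering \sep collage system \sep hardness of approximation
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Lempel--Ziv parsing~\cite{LZ76,LZ77} (LZ77) cuts a string into phrases, each described by a reference to the preceding text. It is the basis of many archivers, and its size is a standard measure of repetitiveness. The parsing comes in four common variants: a phrase may or may not overlap its source, and it may or may not end with an explicit letter. In each variant the greedy algorithm produces the least possible number of phrases. Kosolobov and Shur~\cite{KS} found tight relations between these four numbers.

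The optimality of the greedy algorithm presumes that the text, and thus the meaning of ``preceding'', is fixed. Often it is not. An archiver may concatenate its files in any order, and a compressor may first write an auxiliary string for the data to refer to, as in relative Lempel--Ziv compression~\cite{RLZ}. Shibata and Fujie~\cite{SF} recently showed that each of these freedoms can reduce the number of phrases by the factor $\Theta(\log n)$, where $n$ is the input length. This is as large as the worst gap between the four variants. We ask whether an efficient algorithm can secure this gain whenever it is available.

As in~\cite{KS}, we denote the sizes of the four parsings by $z, \Znon, z_3, \Znon_3$, where the hat means that overlaps are forbidden and the subscript means that phrases end with explicit letters. Let $\zeta$ be any of these four functions. We consider two minimization problems.
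\begin{enumerate}
\item \emph{Best order.} Given nonempty strings $s_1, \ldots, s_k$, called \emph{files}, find a permutation $\pi$ of minimum cost $k + \zeta(s_{\pi(1)}\cdots s_{\pi(k)})$.\footnote{The term $k$ pays for the borders between the files. Our lower bounds hold with or without it. All logarithms have base $2$.}
\item \emph{Best dictionary.} Given a string $s$, find a string $x$ of minimum cost $\zeta(xs)$.
\end{enumerate}

Buchsbaum, Fowler, and Giancarlo~\cite{BFG} proved that ordering strings to minimize the number of LZ77 phrases is MAX-SNP hard, which excludes approximation within some constant factor greater than $1$. We know of no stronger lower bound. In contrast, the order minimizing the number of runs in the Burrows--Wheeler transform of a collection can be found in linear time~\cite{BGT}. Our first theorem determines the approximability for LZ77 up to a constant: unless $\mathrm{P} = \mathrm{NP}$, no polynomial algorithm has an asymptotically better guarantee than leaving the files as they are.

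\begin{restatable}{mainthm}{thmorder}
There is a constant $\varepsilon > 0$ such that, for each $\zeta \in \{z, \Znon, z_3, \Znon_3\}$, it is NP-hard to approximate the cost of the best order of binary files of total length $n$ within the factor $\varepsilon\log n$. On the other hand, over any alphabet, the costs of any two orders are within the factor $O(\log n)$.\label{OrderTheorem}
\end{restatable}

The second problem is better known in another form. A \emph{collage system}~\cite{Kida} is a straight-line grammar whose rules can concatenate two strings, take a power of a string, or take a substring. The number $c(s)$ of rules in the smallest collage system generating $s$ is $\Theta(\min_x z(xs))$ (see Section~\ref{SectDict}). Plain LZ77 approximates $c(s)$ within the factor $\Theta(\log n)$~\cite{NOP,SF}, and no better algorithm is known to us. Storer and Szymanski~\cite{SS} proved NP-completeness for several schemes with an external dictionary. For the related problems of the smallest grammar~\cite{Charikar} and the smallest system of substring equations~\cite{SB}, hardness was proved for constant factors close to $1$. To our knowledge, a constant-factor approximation of $c(s)$ has not been ruled out. We show that $c(s)$ can express the size of a minimum \emph{feedback vertex set} of a digraph, i.e., of a set of vertices meeting all directed cycles.

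\begin{restatable}{mainthm}{thmdict}
Given a digraph with $V \ge 2$ vertices and an integer $h \ge 1$, one can construct in time $(hV)^{O(h)}$ a binary string $s$ such that $c(s)$ and $\min_x \zeta(xs)$, for each $\zeta \in \{z, \Znon, z_3, \Znon_3\}$, are all
$$
\Theta\bigl(N(1 + hf/V)\bigr).
$$
Here $N = (4hV^2)^h$, $f$ is the minimum size of a feedback vertex set, and the constants are absolute. Consequently, if the Unique Games Conjecture holds, it is NP-hard to approximate any of these quantities within any constant factor.\label{DictTheorem}
\end{restatable}

Theorems~\ref{OrderTheorem} and~\ref{DictTheorem} are our main results. Real compressors use variable-length codes, so we also show that counting bits does not make the problems easier. Call an encoding of parsings of binary strings \emph{logarithmic} if a phrase of length $\ell$ with offset $d$ takes $\Theta(\log(\ell{+}1) + \log(d{+}1))$ bits, where $d = 0$ if nothing is copied.

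\begin{restatable}{mainthm}{thmbits}
Fix a logarithmic encoding and one of the four variants. Replace $\zeta$ with the bit size of either the greedy or the bit-optimal parsing. Then, for binary strings, the best order remains NP-hard to approximate within $\varepsilon\log n$ for some $\varepsilon > 0$. If the Unique Games Conjecture holds, the best dictionary remains NP-hard to approximate within any constant factor.\label{BitsTheorem}
\end{restatable}

Both reductions start from the bit-reversal strings of Shibata and Fujie~\cite{SF}, which are cheap when their parts are written in one order and expensive in another; bit reversal is also used in~\cite{Bille}. For Theorem~\ref{OrderTheorem}, these strings serve as precedence constraints between files, and we encode Label Cover in such constraints (cf.\ the reduction for AND/OR scheduling in~\cite{GM}). A violated constraint costs only $\Theta(\log n)$ times more than a satisfied one. So a tight bound requires a gap between an $O(1/\log n)$ fraction and a constant fraction of violations, which we obtain from the Hadamard code.

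This reduction says nothing about dictionaries, since a dictionary can simply contain the cheap version of every string. For Theorem~\ref{DictTheorem}, we insert parts of the strings into each other on all scales, so that a cyclic dependence has to be paid for on each scale separately, whatever the dictionary is.

Section~\ref{SectPrelim} contains the definitions and the construction shared by both reductions. Theorems~\ref{OrderTheorem}, \ref{DictTheorem}, and~\ref{BitsTheorem} are proved in Sections~\ref{SectOrder}, \ref{SectDict}, and~\ref{SectBits}, respectively. Section~\ref{SectConclusion} discusses what remains open.

\section{Preliminaries}\label{SectPrelim}

We write $[i..j]$ for the set of integers from $i$ to $j$, and $s[i..j]$ for the substring of $s$ occupying these positions. An \emph{LZ-type parsing} of $s$ is a decomposition of $s$ into nonempty \emph{phrases}, each of which is a letter or has an occurrence starting at an earlier position. The parsing is \emph{non-overlapping} if these occurrences end before their phrases start. The minimum numbers of phrases in such parsings are $z(s)$ and $\Znon(s)$, respectively. The numbers $z_3(s)$ and $\Znon_3(s)$ are defined in the same way, except that the earlier occurrence is required only for the phrase without its last letter. All four minima are attained by the greedy parsings.

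\begin{lemma}[{\cite[Th.~1 and~3]{KS}}]
For any string $s$ and any $\zeta \in \{z, \Znon, z_3, \Znon_3\}$, we have $\frac12 z(s) \le \zeta(s) \le \Znon(s)$.\label{Variants}
\end{lemma}

So it suffices to prove lower bounds for $z$ and upper bounds for $\Znon$. We say that $u$ \emph{costs at most $r$ after $w$} if $u$ can be cut into at most $r$ phrases, each of which is a letter or occurs in the part of $wu$ preceding it.

Our strings are over the alphabet of two brackets, $\op$ and $\cl$. A \emph{block} is a string $\op B_1\cdots B_r\cl$, where $r \ge 0$ and $B_1, \ldots, B_r$ are blocks, called its \emph{children}. The \emph{depth} of a block is its maximum nesting of brackets. A block $B$ occurring in a string $w$ is \emph{assembled} in $w$ if every child of $B$ has an occurrence in $w$ that starts before the leftmost occurrence of $B$. All our lower bounds come from the next lemma.

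\begin{lemma}
Let $w$ be an arbitrary string.
\begin{enumerate}[(a)]
\item Any two occurrences of blocks in $w$ are nested or disjoint. An occurrence of a block in a concatenation of blocks lies in one of them. Different occurrences of blocks of equal depth are disjoint.
\item The leftmost occurrences of distinct assembled blocks are disjoint.
\item If $r$ blocks have pairwise disjoint leftmost occurrences in $w$, then $z(w) \ge r$.
\end{enumerate}\label{Blocks}
\end{lemma}
\begin{proof}
(a) A nonempty proper prefix of a block has more opening than closing brackets, and a nonempty proper suffix has fewer. Hence two different occurrences can neither overlap partially nor share their first or last position. This gives the first two claims. It also follows that an occurrence lying properly inside a block lies in one of its children and so has smaller depth.

(b) Suppose that the leftmost occurrence of a block $B'$ lies properly inside the leftmost occurrence of an assembled block $B$. Then it lies in a child of $B$. This child occurs earlier, and hence so does $B'$, a contradiction.

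(c) A leftmost occurrence of length at least $2$ cannot lie inside one phrase. So each of the $r$ occurrences contains the last letter of a phrase.
\end{proof}

We need a cheap supply of distinct blocks. For $i \ge 1$, take the binary representation of $i$, replace each $0$ with $\op\cl$ and each $1$ with $\op\op\cl\cl$, and enclose the result in brackets. This gives a block $\lambda_i$ of depth $3$, which we call a \emph{tag}. For $i \ge 2$, the tag $\lambda_i$ is a prefix of $\lambda_{\lfloor i/2\rfloor}$ followed by at most five letters. Therefore, the string $\Lambda_L = \lambda_1\cdots\lambda_L$ satisfies $\Znon(\Lambda_L) \le 6L$.

Now we describe the basic construction. Take a complete $K$-ary tree of height $h$, where $K \ge 2$. It has $m = K^h$ leaves, which have height $0$. A \emph{sweep} assigns to each node $y$ of height $j$ a sequence of blocks $B_y(0), \ldots, B_y(K^j)$ of depth $j + 3$, called the \emph{versions} of $y$. The $2m$ versions of the leaves are distinct tags. Let $y$ have height $j \ge 1$ and children $y_1, \ldots, y_K$. Write $t \in [1..K^j]$ as $t = qK + r$ with $r \in [1..K]$, and put $q = r = 0$ for $t = 0$. Then
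\begin{align*}
C_y(t) &= \prod_{i=1}^{r} B_{y_i}(q{+}1) \prod_{i=r+1}^{K} B_{y_i}(q),\\
B_y(t) &= \op\, I_y(q)\, C_y(t)\,\cl.
\end{align*}
Here the strings $I_y(q)$, $q \in [0..K^{j-1}{-}1]$, are parameters of the sweep, called \emph{insets}. Each of them is a concatenation, possibly empty, of blocks of depth $j + 2$.

For example, if $K = h = 2$ and all insets are empty, the versions of the root are
$$
\begin{array}{c}
\op\op ab\cl\op cd\cl\cl,\quad \op\op a'b\cl\op cd\cl\cl,\quad \op\op a'b\cl\op c'd\cl\cl,\\
\op\op a'b'\cl\op c'd\cl\cl,\quad \op\op a'b'\cl\op c'd'\cl\cl,
\end{array}
$$
where the letters stand for tags. The leaves change in the bit-reversal order, as in~\cite{SF}.

By induction on the height, the last $K$ children of $B_y(t)$ determine $y$ and $t$. So all versions in a sweep are distinct, and sweeps with disjoint sets of tags at their leaves have no common versions. Every version of a child of $y$ occurs in a version of $y$.

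For $j \in [1..h]$, let $U_j$ be the concatenation of the strings $C_y(0)C_y(1)\cdots C_y(K^j)$ over all nodes $y$ of height $j$. Let $U = U_{h+1}$ be the concatenation of all versions of the root in their natural order. Thus $U$ contains all the strings $B_y(t)$ and $C_y(t)$.

\begin{lemma}
Let $j \in [1..h{+}1]$ and let $\beta \ge 0$ be an integer. Suppose that a string $w$ contains all versions of the leaves of a sweep, and that every inset of a node of height less than $j$ is a concatenation of at most $\beta$ substrings of $w$. Then $U_j$ costs at most $6m + 2\beta hm/K$ after $w$.\label{SweepCost}
\end{lemma}
\begin{proof}
Unfold the definition of $B_y(t)$ down to the leaves, keeping the insets intact. This assigns a current version to each descendant of $y$. It represents $B_y(t)$ as a concatenation of one tag for each leaf and of two brackets and one inset for each internal node, in an order independent of $t$. When $t$ increases by one, exactly one child of $y$ moves to its next version, and so on down to a leaf. Hence exactly one tag changes, possibly together with some insets. The same applies to $C_y(t)$.

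The string $U_j$ consists of one sequence of strings for each node of height $\min\{j,h\}$. We parse the first string of each sequence item by item. In every further string, we write the changed items and copy the stretches around them from the previous string.

The tags and brackets of the first strings take at most $3m$ phrases in total. There are $m$ further strings, and each takes at most three phrases apart from those caused by insets. An inset that is written takes at most $\beta$ phrases and adds at most one copied stretch. This is at most $2\beta$ phrases; if $\beta = 0$, the insets are empty and cause nothing. Finally, each inset is written at most once, and there are $K^{h-i}K^{i-1} = m/K$ insets at each height $i \in [1..h]$.
\end{proof}

\section{Relation Between Orders of Files and Label Cover}\label{SectOrder}

The proof of Theorem~\ref{OrderTheorem} uses three more lemmas. The first is a version of a known bound (see, e.g.,~\cite{KNP}); we give a proof to cover the non-overlapping case.

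\begin{lemma}
If a string $s$ of length $n \ge 2$ has at most $Z\ell$ distinct substrings of length $\ell$ for every $\ell \ge 1$, then $\Znon(s) = O(Z\log n)$.\label{Delta}
\end{lemma}
\begin{proof}
Call $s[i..i{+}\ell{-}1]$ a \emph{piece} if $\ell$ is a power of two dividing $i - 1$. Cut $s$ into $O(\log n)$ pieces. Then repeatedly halve any piece of length at least $2$ that has no occurrence ending before its start. It suffices to show that $O(Z)$ pieces of each length $\ell$ are halved.

Let $s[i..i{+}\ell{-}1]$ be a halved piece other than the first two and the last piece of length $\ell$. We claim that $s[a..a{+}3\ell{-}1]$ is a leftmost occurrence for every $a \in [i{-}2\ell..i{-}\ell{-}1]$. Indeed, if this string also occurs at $a - p$ with $p > 0$, then $s[a{-}p..i{+}\ell{-}1]$ has period $p$. The least multiple $p' \ge \ell$ of $p$ is less than $\ell + p$, so the piece also occurs at $i - p'$, a contradiction. Different pieces give disjoint ranges for $a$. Hence at most $3Z + 3$ pieces of length $\ell$ are halved.
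\end{proof}

In the rest of this section, all sweeps have $K = 2$ and empty insets. By Lemma~\ref{SweepCost}, the string $U$ of such a sweep costs at most $6m$ once its tags have occurred. Let $D = D_0D_1\cdots D_h$, where $D_j$ is the concatenation of the versions of the root whose numbers are multiples of $2^{h-j}$. The next lemma is the separation of Shibata and Fujie~\cite{SF} in the form that we need.

\begin{lemma}
(a) The string $D$ costs $O(m)$ after any string containing $U$, and $O(mh)$ after any string containing the tags of the sweep.

(b) Let $w$ be a concatenation of blocks that contains no version of an internal node of the sweep. Then at least $mh/2$ such versions are assembled in any string with the prefix $wD$.\label{Pair}
\end{lemma}
\begin{proof}
(a) The string $D$ consists of $O(m)$ versions of the root, all of which occur in $U$. If only the tags are available, we parse these blocks from left to right recursively. A block that has occurred before becomes one phrase. Any other block is split into two brackets and two children. Each version of an internal node is split at most once, and there are at most $2mh$ such versions.

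(b) If $i \ge j$, the blocks of depth $i + 3$ in the version number $t2^{h-j}$ of the root are exactly the blocks $B_y(t2^{i-j})$ for all nodes $y$ of height $i$. So $D_j$ contains all versions of the nodes of height $j$, but only even-numbered versions of higher nodes. Let $y$ have height $j \ge 1$ and let $t$ be odd. Then $B_y(t)$ first occurs in $D_j$, while its children occur in $D_{j-1}$. This gives $2^{h-j}2^{j-1} = m/2$ assembled blocks for each $j \in [1..h]$.
\end{proof}

An instance of \emph{Label Cover} consists of a bipartite multigraph with an edge set $E$, an alphabet $\Sigma$, and a list of allowed pairs from $\Sigma^2$ for each edge. Its \emph{value} is the maximum, over all assignments of labels from $\Sigma$ to the vertices, of the fraction of edges that receive allowed pairs. Let $\nu$ denote the size of the instance, so that $|E|, |\Sigma| \le \nu$.

\begin{lemma}[Dinur and Steurer~\cite{DS}, building on~\cite{MR}]
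For every constant $\gamma > 0$, it is NP-hard to distinguish instances of Label Cover of value $1$ from those of value at most $(\log\nu)^{-\gamma}$.\label{LabelCover}
\end{lemma}

\thmorder*

\begin{proof}
We begin with the second claim. Let $s$ and $s'$ be the concatenations of the files in two orders. A substring of $s$ of length $\ell$ either crosses a border between files or occurs in $s'$. In the latter case, its leftmost occurrence in $s'$ contains the last letter of a phrase. So $s$ has at most $(k + z(s'))\ell$ distinct substrings of length $\ell$, and the claim follows from Lemmas~\ref{Delta} and~\ref{Variants}.

For the first claim, take an instance from Lemma~\ref{LabelCover} with $\gamma = 3$. We may assume that $\log\nu \ge 8$. Choose a prime $R$ with $\log\nu \le R \le 2\log\nu$. Let $d \ge 1$ be the least integer such that $T = R^d \ge |\Sigma|$, and identify $\Sigma$ with a subset of $\mathbb{F}_R^d$. Put $M = |E|RT$.

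We introduce $3M$ \emph{elements}. Each edge has $RT$ elements of its own. Each vertex $v$ has the elements $(v, i, \xi, \eta)$, where $i \in [1..\deg v]$, $\xi \in \mathbb{F}_R^d$, and $\eta \in \mathbb{F}_R$. A label $\alpha$ at $v$ is represented by copies of its Hadamard codeword, namely by the set
$$
H(v,\alpha) = \{(v, i, \xi, \xi\cdot\alpha) \colon i \in [1..\deg v],\ \xi \in \mathbb{F}_R^d\}.
$$
This set has $T\deg v$ elements, and the sets of two distinct labels at $v$ share exactly $(T/R)\deg v$ elements. So the union of the sets of any $R$ distinct labels at $v$ has size at least
\begin{equation}
\Bigl(RT - \binom{R}{2}\frac{T}{R}\Bigr)\deg v \ge \frac{RT}{2}\deg v.\label{Union}
\end{equation}

Each element $a$ gets its own sweep of height $h$, with its own tags; we fix $h$ below. Denote the strings $U$ and $D$ of this sweep by $U^a$ and $D^a$. There are three kinds of files.
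\begin{enumerate}
\item The \emph{tag file} $\Lambda_{6mM}$ lists all tags in use.
\item For each edge $e = uv$ and each pair $(\alpha, \alpha')$ allowed for $e$, there is an \emph{edge file}. It is the concatenation of $D^a$ for all $a \in H(u,\alpha) \cup H(v,\alpha')$ and of $U^a$ for all elements $a$ of $e$.
\item The \emph{key file} is the concatenation of $U^a$ for all elements $a$ of vertices and of $D^a$ for all elements $a$ of edges.
\end{enumerate}
Let $J$ be the total number of strings $U^a$ and $D^a$ in this description, counted with repetitions. Let $m = 2^h$ be the least power of two such that $m \ge \max\{J, \nu\}$. All these parameters and the total length $n$ are polynomial in $\nu$, and the files can be built in polynomial time. Hence $h = O(R)$ and $h = \Omega(\log n)$. Also, $k \le J + 1$.

Given an order of the files, call an element $a$ \emph{spoiled} if $D^a$ appears before any $U^a$.

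Suppose that the instance has value $1$. Put the tag file first. Continue with the $|E|$ edge files that correspond to a satisfying assignment, then the key file, and then the remaining files. No element of an edge is spoiled, and each vertex $v$ has $T\deg v$ spoiled elements. So there are $2M/R$ spoiled elements.

The tag file costs $O(mM)$. By Lemmas~\ref{SweepCost} and~\ref{Pair}(a), the first $U^a$ and the first $D^a$ together cost $O(mh)$ if $a$ is spoiled and $O(m)$ otherwise. Each repetition of these strings is one phrase. Therefore, the cost of this order is
\begin{equation}
O(mM + mhM/R + J) = O(mM).\label{Yes}
\end{equation}

Now suppose that some order has fewer than $M/8$ spoiled elements. Call an edge file \emph{early} if it precedes the key file. If an edge has no early file, all its $RT$ elements are spoiled. So there are fewer than $|E|/8$ such edges.

For a vertex $v$, let $L_v$ be the set of labels given to $v$ by the early files. All elements of $H(v,\alpha)$ with $\alpha \in L_v$ are spoiled, because their strings $U^a$ appear only in the key file. By~\eqref{Union}, the vertices with $|L_v| \ge R$ have total degree less than $|E|/4$.

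Thus more than half of the edges $uv$ have an early file and satisfy $|L_u|, |L_v| < R$. Give each vertex $v$ an independent uniformly random label from $L_v$, or any label if $L_v$ is empty. Each of these edges receives an allowed pair with probability greater than $R^{-2}$. So the value of the instance exceeds $\frac12 R^{-2} \ge (\log\nu)^{-3}$.

We conclude that if the value is at most $(\log\nu)^{-3}$, every order has at least $M/8$ spoiled elements. For a spoiled element $a$, the text preceding the first $D^a$ is a concatenation of tags and of blocks from other sweeps. By Lemma~\ref{Blocks}(a), it contains no version of an internal node of the sweep of $a$: tags are too shallow, and the other sweeps do not contain the tags of $a$. So Lemma~\ref{Pair}(b) gives $mh/2$ assembled blocks for each spoiled element, and all these blocks are distinct. By Lemma~\ref{Blocks}(b,c), the concatenation of the files in any order satisfies
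\begin{equation}
z \ge mhM/16.\label{No}
\end{equation}
The ratio between~\eqref{No} and~\eqref{Yes} is $\Omega(h) = \Omega(\log n)$. By Lemma~\ref{Variants}, the same gap holds for each of the four variants.
\end{proof}

\section{Relation Between Dictionaries and Feedback Vertex Sets}\label{SectDict}

First we recall why
\begin{equation}
c(s) = \Theta\bigl(\min\nolimits_x z(xs)\bigr).\label{Collage}
\end{equation}
Navarro, Ochoa, and Prezza~\cite{NOP} proved that $c(w) = O(z(w))$ for every string $w$, and one more rule extracts $s$ from $w = xs$. Conversely, write down the strings generated by the rules of a collage system for $s$, in the order of their definition. Each of them takes at most two LZ-type phrases, and the last one is $s$.

We use the following consequence of Khot's Unique Games Conjecture~\cite{Khot}.

\begin{lemma}[Svensson~\cite{Svensson}]
Assume the Unique Games Conjecture. For every $\varepsilon > 0$, it is NP-hard to distinguish digraphs on $V$ vertices that have a feedback vertex set of size at most $\varepsilon V$ from those in which every such set has size at least $(1 - \varepsilon)V$.\label{FVS}
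\end{lemma}

The reduction rests on a simple observation. The two strings $C_y(qK)$ and $C_y(qK{+}K)$ contain all the blocks from which the strings $C_y(t)$ between them are made. We put these two strings into an inset of another sweep. For large $K$, this is almost free if the first sweep has already been written. If the inset is written earlier, it forces about $K$ versions of $y$ to be assembled. We repeat this at all $h$ heights, using a different coordinate of an $h$-tuple of vertices at each height.

\thmdict*

\begin{proof}
Put $K = 4hV$ and $m = K^h$, so that $N = mV^h$. We define $V^h$ sweeps on the $K$-ary tree of height $h$, one for each tuple $\bv = (v_1, \ldots, v_h)$ of vertices, and mark their strings with the superscript $\bv$. The versions of their leaves are $2N$ distinct tags.

The insets are defined for all sweeps together, by induction on the height. Let $\bv[j,u]$ denote $\bv$ with the $j$th coordinate replaced by $u$. For a node $y$ of height $j \ge 1$, put
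$$
I^{\bv}_y(q) = \prod_{u \to v_j} C^{\bv[j,u]}_y(qK)\; C^{\bv[j,u]}_y(qK{+}K),
$$
where the product is over the in-neighbors $u$ of $v_j$ in some fixed order. The right-hand side consists of versions of nodes of height $j - 1$, so the definition is not circular. Let $s$ be the concatenation of all strings $U^{\bv}$. Each version of an internal node has at most $(2V + 1)K$ children, so $s$ can be constructed in time $(hV)^{O(h)}$.

Let us prove the upper bound. Take a feedback vertex set $F$ of size $f$. Order the vertices outside $F$ topologically, and put the vertices of $F$ after them. Then $u < v$ for every arc $u \to v$ with $u \notin F$.

A \emph{job} is a pair $(\bv, j)$ such that either $j = h + 1$, or $j \in [1..h]$ and $v_j \in F$. There are $V^h(1 + hf/V)$ jobs. The \emph{key} of this job is the sequence $(v_1, \ldots, v_{j-1})$. Sort the jobs lexicographically by their keys, with a proper prefix preceding its extensions and with ties broken arbitrarily. The dictionary $x$ consists of $\Lambda_{2N}$ followed by the strings $U^{\bv}_j$ for all jobs $(\bv, j)$ in this order.

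We claim that Lemma~\ref{SweepCost} applies to each job $(\bv, j)$ with $\beta = 2V$. An inset of a node $y$ of height $i < j$ consists of at most $2V$ strings of the form $C^{\bu}_y(t)$, where $\bu = \bv[i,u]$ and $u \to v_i$. Each such string occurs both in $U^{\bu}_i$ and in $U^{\bu}_{h+1}$. There are two cases.
\begin{enumerate}
\item If $u \in F$, then $(\bu, i)$ is a job. Its key $(v_1, \ldots, v_{i-1})$ is a proper prefix of the key of $(\bv, j)$.
\item If $u \notin F$, then $u < v_i$. So the key $\bu$ of the job $(\bu, h{+}1)$ first differs from the key of $(\bv, j)$ in the $i$th coordinate, where it is smaller.
\end{enumerate}
In both cases the required string has already been written, which proves the claim. So each job costs at most $6m + 4Vhm/K = 7m$. After $x$, each string $U^{\bv}$ in $s$ is one phrase. Hence
\begin{equation}
\Znon(xs) \le 12N + 7N(1 + hf/V) + V^h.\label{DictUpper}
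\end{equation}

Now let us prove the lower bound. Let $w$ be any string containing $s$. It contains all versions of all nodes of all sweeps. The $2N$ tags have equal depth, so their leftmost occurrences are disjoint and $z(w) \ge 2N$.

Fix a height $j \in [1..h]$, a node $y$ of this height, a number $q \in [0..K^{j-1}{-}1]$, and all coordinates of $\bv$ except the $j$th. There are $h(m/K)V^{h-1}$ such choices. For each vertex $u$, consider the group of $K$ blocks
$$
\mathcal{G}_u = \bigl\{B^{\bv[j,u]}_y(qK + r) \colon r \in [1..K]\bigr\}.
$$
Let $\tau_u$ be the first position in $w$ at which a block of $\mathcal{G}_u$ starts. Call $u$ \emph{late} if there is an arc $u \to v$ with $\tau_v \le \tau_u$. On every directed cycle, a vertex with the largest $\tau_u$ is late. Therefore, at least $f$ vertices are late.

Let $u$ be late due to an arc $u \to v$. Let $B$ be any of the $K - 1$ blocks of $\mathcal{G}_u$ other than the one starting at $\tau_u$. The blocks starting at $\tau_u$ and $\tau_v$ have the same depth as $B$, so by Lemma~\ref{Blocks}(a) they end before the leftmost occurrence of $B$ starts.

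All blocks of $\mathcal{G}_u$ have the same inset. So the children of $B$ that belong to its inset occur in the block at $\tau_u$. Each remaining child of $B$ is the version $q$ or $q + 1$ of a child of $y$ in the sweep $\bv[j,u]$. It occurs in $C^{\bv[j,u]}_y(qK)$ or in $C^{\bv[j,u]}_y(qK{+}K)$, and hence in the inset of the block at $\tau_v$. Thus $B$ is assembled in $w$.

Each of our choices yields at least $(K - 1)f$ assembled blocks, and different choices involve different blocks. By Lemma~\ref{Blocks}(b,c),
\begin{equation}
z(w) \ge h\,\frac{m}{K}\,V^{h-1}(K - 1)f \ge \frac{Nhf}{2V}.\label{DictLower}
\end{equation}
The bounds~\eqref{DictUpper}, \eqref{DictLower}, and $z(w) \ge 2N$, together with Lemma~\ref{Variants} and~\eqref{Collage}, give the stated estimate.

Finally, let $h \ge 3$ be a constant and apply Lemma~\ref{FVS} with $\varepsilon = 1/h$. The reduction takes polynomial time. The quantities in question are $O(N)$ in the first case of the lemma and $\Omega(hN)$ in the second. The constants do not depend on $h$, so the gap exceeds any given constant for a suitable $h$.
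\end{proof}

\section{Relation Between Phrases and Bits}\label{SectBits}

It remains to prove Theorem~\ref{BitsTheorem}.

\thmbits*

\begin{proof}
Let $P$ be the length of the instance built in either reduction. Insert $(\op\cl)^P$ after the first bracket of every tag. The tags remain distinct blocks of depth $3$. The list of tags needs only $O(\log P)$ more phrases, all of them for $\lambda_1$. This term is absorbed by the bounds $O(mM)$ and $O(N)$, respectively, and the rest of both proofs is unchanged. The texts used for the upper bounds~\eqref{Yes} and~\eqref{DictUpper} now have length $P^{O(1)}$. So each phrase of their greedy parsings takes $O(\log P)$ bits, and the bit-optimal parsings take no more bits in total.

Each lower bound $z(w) \ge r$ was proved by exhibiting $r$ blocks with disjoint leftmost occurrences. These blocks now have length at least $P$. Consider any parsing of $w$ of any of the four kinds, and let $S$ be the sum of $\log(\ell + 1)$ over the lengths $\ell$ of its phrases. Cutting off the last letter of every phrase gives an LZ-type parsing and at most doubles this sum.

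No phrase of the new parsing contains one of the $r$ occurrences, so each phrase meets at most two of them. The phrases meeting one occurrence have lengths $\ell_1, \ell_2, \ldots$ with $\sum_i \ell_i \ge P$, and hence $\sum_i \log(\ell_i + 1) \ge \log P$. It follows that $S \ge \frac{r}{4}\log P$, so the encoding takes $\Omega(r\log P)$ bits.

Thus the upper and the lower bounds are both multiplied by $\Theta(\log P)$. Since the length of the instances has grown only polynomially, both gaps are preserved.
\end{proof}

\section{Concluding Remarks}\label{SectConclusion}

For orders of files, the approximation threshold is $\Theta(\log n)$ in each of the four variants of LZ77. For dictionaries and collage systems, our result is weaker in two ways. It relies on the Unique Games Conjecture, and it excludes only constant factors, whereas the empty dictionary achieves $O(\log n)$ by Lemma~\ref{Delta}. We do not know whether a sublogarithmic factor is achievable.

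The reduction of Theorem~\ref{DictTheorem} is itself unconditional and indicates what a much better algorithm would have to do. For $h = \lceil\log V\rceil$, we have $\log n = O(\log^2 V)$. So a polynomial $o(\sqrt{\log n})$-approximation of $c(s)$ would distinguish, in quasi-polynomial time, the digraphs with $f \le V/\log V$ from those with $f \ge V/2$. This does not follow from the known $O(\log V\log\log V)$-approximation of $f$~\cite{ENSS}.

Finally, all our statements concern parsings with an unbounded window, and the files in Theorem~\ref{OrderTheorem} are long. It would be interesting to determine the approximability of the best order as a function of the window size or of the maximum length of a file.

\end{document}
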